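# Matrix completion in polynomial time at the dimension of the fixed-rank manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A=GH^T$ be an $m\times n$ matrix of known rank $r$ with independent standard Gaussian factors, where $m\asymp n$ and $\log^6 n\le r=o(n)$. For every fixed $\varepsilon>0$, we give an algorithm that recovers $A$ from $(1+\varepsilon)\,r(m+n-r)$ uniformly random entries, with probability tending to one. Its cost is polynomial in $n$ and in the number of digits requested. The sample size is optimal, including its leading constant. We also show that, with this many entries, the sampling operator is well conditioned on the tangent space of the fixed-rank manifold at $A$. This second result holds for all ranks $r\gg\log n$, including ranks proportional to $n$.

**Keywords:** low-rank optimization; matrix completion; fixed-rank manifold; oversampling factor; alternating least squares

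## 1 Introduction

We study the low-rank optimization problem

$$\min_{X\in\mathcal M_{\le r}}\ \|P_\Omega(X-A)\|^2, \tag{1}$$

where $\mathcal M_{\le r}$ is the set of $m\times n$ matrices of rank at most $r$, and $P_\Omega$ sets to zero the entries outside a random set $\Omega$. The manifold $\mathcal M_r$ of rank-$r$ matrices has dimension

$$d_r:=r(m+n-r),$$

and $|\Omega|/d_r$ is called the *oversampling factor*.

Problem (1) is weighted low-rank approximation with weights zero and one. Zhou, Huang, Gallivan, Van Dooren and Absil [ZHG+16] tested their rank-adaptive method on the version with positive definite weights, with $A$ a product of two Gaussian factors. Their theory concerns criticality, whereas their runs recover $A$ when the rank bound permits. The same data model is the usual benchmark for completion [Van13], and some nonconvex methods succeed numerically at oversampling factors close to one [KV21, ZN22]. Statistical physics also predicts recovery at the counting bound [KKM+16].

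Proven guarantees need more entries. Nuclear-norm minimization succeeds with $nr$ entries times logarithmic factors [CT10]. Recent preprints obtain order-optimal sample sizes over classes of incoherent matrices [Har26, YCT+26], for which a logarithmic factor is unavoidable [CT10]. Spectral methods give approximate recovery from a large multiple of $nr$ entries [KMO10], and detection thresholds are known at fixed rank [BCN23]. Identifiability has been studied by algebraic methods [KTT15], and the counting bound is known to be sharp for the related rigidity problem on sparse random graphs [PP24]. To our knowledge, no polynomial-time completion method has been proved to work at every oversampling factor above one.

This paper provides such a method for Gaussian factors, $m\asymp n$, and known rank $\log^6n\le r=o(n)$ (Theorem 1). Some lower bound on $r$ is necessary: if $r=o(\log n)$, then $O(d_r)$ random entries miss entire rows. The cost has a large constant depending on $\varepsilon$, and we make no claim of practical efficiency.

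The proof has two main ingredients. First, there are too few entries to use a fresh sample at each iteration. We therefore reuse one sample in a recursive form of alternating ridge regression, where each group of rows is fitted to factors computed without that group. The noise-to-signal ratio obeys a scalar recursion that contracts whenever the oversampling factor exceeds one. Second, we prove that $P_\Omega$ is well conditioned on $\mathrm T_A\mathcal M_r$ down to the same threshold, for Gaussian factors, $m\asymp n$, and all $r\gg\log n$ (Theorem 2). This turns approximate recovery into exact recovery.

Message-passing forms of alternating least squares appear in [Kes12, GM16]. Our resolvent calculations follow a standard method [BZ08]. The proof of Theorem 2 combines the moment comparisons of [HT99, Buc01] with an Ihara–Bass argument of the kind used in [DZ24].

Section 2 collects the assumptions and tools, and Section 3 presents the algorithm. Section 4 proves Theorem 1 using Theorem 2, which is proved in Section 5. Section 6 concludes.

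## 2 Notation, Definitions, and Standing Assumptions

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. The rows of $G,H,U,V$, viewed as column vectors, are $g_i,h_j,u_i,v_j$. The matrix $G_{\mathcal I}$ consists of the rows indexed by $\mathcal I$. Fix $\varepsilon\in(0,1]$ and $\beta\ge1$.

**Assumption 1.** *We have $n/\beta\le m\le\beta n$ and $A=GH^T$, where $G\in\mathbb R^{m\times r}$ and $H\in\mathbb R^{n\times r}$ have independent $N(0,1)$ entries and $r\le\min(m,n)$.*

**Assumption 2.** *Each position belongs to $\Omega$ with probability $p$, independently of the other positions and of $G,H$, and $pmn\ge(1+\varepsilon)d_r$.*

**Assumption 3.** *The rank satisfies $\log^6n\le r=o(n)$.*

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. For random quantities, $o(\cdot)$ is meant in probability. The positive constants $c,C$ may change from line to line and depend only on $\varepsilon,\beta$. The symbols $O,o,\asymp$ may depend on all fixed parameters. By passing to subsequences, we may assume in proofs that bounded parameters such as $m/n$ converge.

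For $N\ge r$, the singular values of an $N\times r$ standard Gaussian matrix lie within $\sqrt r+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ [DS01]. Under Assumptions 1 and 3, this and union bounds give the following facts w.h.p., for $G$ and likewise for $H$.

- **(F1)** Uniformly in $i$, $\|g_i\|^2=(1+o(1))r$. Also $\max|A_{ij}|\le C\sqrt{r\log n}$.
- **(F2)** For any given $\mathcal I$ with $|\mathcal I|\asymp n$, we have $\|G_{\mathcal I}^TG_{\mathcal I}/|\mathcal I|-I\|_2=o(1)$.
- **(F3)** For fixed $x>0$, all sets with $|\mathcal I|\le xm$ satisfy $\|G_{\mathcal I}\|_2^2\le C\sqrt x\,m$.
- **(F4)** Let $S$ contain each index independently with probability $O(r/n)$. Conditionally on $G$, each fixed moment of $\|G_S\|_2/\sqrt r$ is bounded.

For (F4), the ratio exceeds a suitable constant with unconditional probability at most $e^{-r}$. Apply Markov's inequality and $\|G\|_2=O(\sqrt n)$.

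We use the Efron–Stein, convex Poincaré, symmetrization and contraction inequalities [BLM13], and the matrix Chernoff inequality [Tro12]. We also use the following rectangular form of the sharp matrix concentration inequality of [BBvH23, BvH24].

Let $Z$ be a sum of independent centered matrices with dimensions $O(n)$ and spectral norms at most $R$. Set $\sigma_1^2=\|\mathbb EZZ^T\|_2$, $\sigma_2^2=\|\mathbb EZ^TZ\|_2$ and $\sigma=\max(\sigma_1,\sigma_2)$. Let $v^2$ be the spectral norm of the covariance matrix of the entries of $Z$. With probability at least $1-n^{-3}$,

$$\|Z\|_2\le\sigma_1+\sigma_2+O\big(\sqrt{v\sigma}\log^{3/4}n+v\log^{1/2}n+R^{1/3}\sigma^{2/3}\log^{2/3}n+R\log n\big). \tag{2}$$

The recursion will preserve the following property.

**Definition 1** ($q$-estimate). *For $q\in(0,1)$, let $\Sigma_q=\begin{bmatrix}I&qI\\ qI&qI\end{bmatrix}\in\mathbb R^{2r\times2r}$. A random matrix $U$ with rows of norm at most $2\sqrt r$ is a $q$-estimate of $G_{\mathcal I}$ if there is an orthogonal matrix $Q$, called its gauge, such that the vectors $z_i=(g_i,Qu_i)$ satisfy*

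$$\sup_{\|B\|_2\le1}\ \frac1{|\mathcal I|}\sum_{i\in\mathcal I}\big|z_i^TBz_i-\operatorname{tr}(B\Sigma_q)\big|=o(r). \tag{3}$$

By minimizing the left side, the gauge can be chosen as a function of $(G_{\mathcal I},U)$. The algorithm does not know it.

## 3 A Leave-Group-Out Algorithm

### 3.1 Algorithm description

The method has four parameters: small numbers $\theta,\eta>0$, an even depth $t$, and a number of groups $K$. They are chosen in this order and depend only on $\varepsilon,\beta$.

Put $\bar p=r(m+n)/(mn)$. From $\Omega$ we generate independent Bernoulli samples:

- a main sample $\Omega_0$ of rate $p_0=(1+\varepsilon/2)\bar p$;
- three samples $\Omega_1,\Omega_2,\Omega_3$ of rate $p_1=\varepsilon\bar p/12$;
- alignment samples $\Lambda_0,\dots,\Lambda_t$ of rate $p_2=p_1/(t+1)$.

The rates sum to less than $p$ for large $n$. Thus one can thin $\Omega$ to the rate of the union, and then assign each remaining position its memberships according to their conditional law. Write $S_i=\{j:(i,j)\in\Omega_0\}$.

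Algorithm 1 estimates the left factor of a submatrix $A_{\mathcal I\mathcal J}$. It is also applied to submatrices of $A^T$, in which case the samples are transposed and $G,H$ exchange roles. Its scalar coefficients are defined after Algorithm 2.

**Algorithm 1** Factor estimate at level $\ell$

**Require:** $\ell\ge0$ and a submatrix $A_{\mathcal I\mathcal J}$.

1. Split $\mathcal I$ deterministically into groups $\mathcal I_1,\dots,\mathcal I_K$ whose sizes differ by at most one.
2. For each $a$, compute $V_a\in\mathbb R^{|\mathcal J|\times r}$ from $A'=A_{\mathcal I\setminus\mathcal I_a,\mathcal J}$.
   - If $\ell\ge1$, let $V_a$ be the output of Algorithm 1 at level $\ell-1$ on $A'^T$.
   - If $\ell=0$, let $Y=P_{\Omega_0}A'$. Take the leading eigenvectors, at most $r$ of them, of $Y^TY/(p_0r|\mathcal I\setminus\mathcal I_a|)$ with eigenvalues above $\tau$. Scale them to norm $\sqrt{|\mathcal J|}$ and pad with zero columns. Set to zero the rows of squared norm above $r\log n$.
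3. For $i\in\mathcal I_a$, with $v_j$ the rows of $V_a$ and sums taken over $j\in S_i\cap\mathcal J$, set
$$u_i=\Big((1-q_{\ell-1})rI+\sum v_jv_j^T\Big)^{-1}\sum A_{ij}v_j\qquad(\ell\ge1),$$
$$u_i=\frac{q_0}{\sqrt w}\Big(\frac1{p_0|\mathcal J|}\sum A_{ij}v_j+\xi_i\Big)\qquad(\ell=0).$$
Here the $\xi_i$ are fresh centered Gaussian vectors with covariance $(I-V_a^TV_a/|\mathcal J|)/\alpha_0$.
4. Replace $u_i$ by zero if $\|u_i\|>2\sqrt r$. Let $U_a$ have rows $u_i$, $i\in\mathcal I_a$.
5. Let $W_a$ be an orthogonal polar factor of $U_a^T(P_{\Lambda_\ell}A)_{\mathcal I_a\mathcal J}V_1$. Return the matrix with row blocks $U_aW_a$.

Line 5 brings the groups into a common gauge. The main algorithm makes the resulting estimate uniformly accurate and then refines it.

**Algorithm 2** Completion

**Require:** $r,p,\varepsilon,\beta$, the set $\Omega$, and $P_\Omega A$.

1. Split the columns into $K$ nearly equal groups $\mathcal J_b$. For each $b$, run Algorithm 1 at level $t$ on $A$ with the columns $\mathcal J_b$ removed. Cap the singular values of the output at $2\sqrt m$, obtaining $\hat U_b$.
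2. For $j\in\mathcal J_b$, let $v_j$ minimize $\sum_{i:(i,j)\in\Omega_0}(A_{ij}-(\hat U_bv)_i)^2+\eta r\|v\|^2$. Let column $j$ of $X$ be $\hat U_bv_j$ with its entries clipped to $[-L\sqrt r,L\sqrt r]$, where $L=\log(1/\eta)$. Write $E=A-X$.
3. Form $X+p_1^{-1}P_{\Omega_2}E$, and set to zero each row $i$ for which $\sum_{j:(i,j)\in\Omega_1}E_{ij}^2>\sqrt\eta\,p_1nr$. Let $U$ consist of its $r$ leading left singular vectors, scaled to norm $\sqrt m$. Set to zero the rows of $U$ of norm above $2\sqrt r$.
4. Set $U^0=0$, $V^0=(X+p_1^{-1}P_{\Omega_3}E)^TU/m$, and
$$\mathcal C=\{V:\ (V^0)^T(V-V^0)=0,\ \ \|(V-V^0)_{S_i}\|_2\le\theta\sqrt r\ \text{ for all }i\}.$$
5. For $k=0,1,\dots$, let $(U^{k+1},V^{k+1})\in\mathbb R^{m\times r}\times\mathcal C$ minimize, to additive accuracy $2^{-k}$, the convex function
$$\psi_k(U,V)=\big\|P_{\Omega_0}\big(U(V^k)^T+U^k(V-V^k)^T-A\big)\big\|+2\theta\sqrt r\,\|U-U^k\|.$$

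Line 3 is a gradient step in the ambient space followed by truncation. Like the rank increase in [ZHG+16], it supplies directions that the current estimate may lack. Line 5 is a constrained variant of the modified Gauss–Newton method [Nes07].

We now define the coefficients. Up to $O(1)$ rounding, all calls at level $\ell$ have the same number $n_\ell$ of columns. Let $n_{-1}$ be the number of rows of $A'$ at level zero, and put $\alpha_\ell=p_0n_\ell/r$. Choose $K$ so that $(1-1/K)^{t+2}>(1+\varepsilon/4)/(1+\varepsilon/2)$. The $\alpha_\ell$ are then alternately at least $(1+\varepsilon/4)(m+n)/m$ and $(1+\varepsilon/4)(m+n)/n$. Hence

$$(\alpha_\ell-1)(\alpha_{\ell-1}-1)\ge(1+\varepsilon/4)^2,\qquad\alpha_0\alpha_{-1}\ge4. \tag{4}$$

Set

$$\phi=\frac{\alpha_0}{\alpha_{-1}},\qquad w=\frac{\alpha_0^2-\phi}{\alpha_0^2+\alpha_0\phi}\ge\frac38,\qquad q_0=\frac{w}{w+1/\alpha_0}.$$

Let $\tau$ be the midpoint of $(1+\sqrt\phi)^2$ and the larger number $(1+\alpha_0)(1+\phi/\alpha_0)$. For $\ell\ge1$, let $q_\ell$ be the unique solution in $(0,1)$ of

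$$\frac{q_\ell}{1-q_\ell}=\frac{\alpha_\ell q_{\ell-1}}{1-q_{\ell-1}q_\ell}. \tag{5}$$

For $s_\ell=(1-q_\ell)/q_\ell$, equation (5) reads $\alpha_\ell s_\ell=s_{\ell-1}+s_\ell/(1+s_\ell)$. Thus $s_\ell\le s_{\ell-1}/(\alpha_\ell-1)$. Since $s_0\le3$, (4) allows us to choose an even $t$ with

$$1-q_t\le3(1+\varepsilon/4)^{-t}\le\eta^2/2. \tag{6}$$

### 3.2 Termination analysis

We count real arithmetic operations, with the customary cost $O(n^3)$ for a singular value decomposition. There are $O(K^{t+1})$ calls to Algorithm 1, a number independent of $n$.

Line 5 of Algorithm 2 is a convex program with spectral-norm constraints. The point $V^0$ satisfies the inequality constraints with margin $\theta\sqrt r$. The set $\mathcal C$ has polynomially bounded diameter when every column meets $\Omega_0$, which holds w.h.p., and the penalty bounds $U-U^k$. The ellipsoid method therefore performs iteration $k$ at cost polynomial in $n$ and $k$.

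## 4 Convergence Analysis

**Theorem 1.** *Under Assumptions 1–3, the parameters can be chosen as functions of $\varepsilon,\beta$ so that, w.h.p., Algorithm 2 satisfies*

$$\|U^k(V^k)^T-A\|\le Cn^2(2/3)^k\qquad\text{for all }k\ge0.$$

*If instead $pmn\le(1-\varepsilon)d_r$, then every estimator based on $(\Omega,P_\Omega A)$ equals $A$ with probability tending to zero.*

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $r/\log n\to\infty$. Then, w.h.p.,*

$$\|P_\Omega\xi\|^2\ge c\,\frac rn\,\|\xi\|^2\qquad\text{for all }\xi\in\mathrm T_A\mathcal M_r.$$

Assumptions 1–3 are in force for the rest of this section.

### 4.1 Analysis of the recursion

**Lemma 3.** *Let $\mathcal I$ be a given set with $|\mathcal I|\asymp n$.*

*(i) A $q$-estimate $U$ of $G_{\mathcal I}$ with gauge $Q$ satisfies*

$$\|U-G_{\mathcal I}Q\|^2=(1-q+o(1))r|\mathcal I|,\quad\Big\|\frac{U^TU}{|\mathcal I|}-qI\Big\|_*=o(r),\quad\Big\|\frac{U^TG_{\mathcal I}}{|\mathcal I|}-qQ^T\Big\|^2=o(r).$$

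*Property (3) is preserved by perturbations of $U$ of norm $o(\sqrt{nr})$.*

*(ii) Suppose that, conditionally on a $\sigma$-field that determines $Q$, the vectors $z_i=(g_i,Qu_i)$ are independent copies of a vector $z$ with*

$$\sup_{\|B\|_2\le1}\mathbb E\,|z^TBz-\operatorname{tr}(B\Sigma_q)|=o(r). \tag{7}$$

*After its rows of norm above $2\sqrt r$ are set to zero, $U$ is a $q$-estimate with gauge $Q$.*

*Proof.* (i) By duality, (3) gives $\||\mathcal I|^{-1}\sum z_iz_i^T-\Sigma_q\|_*=o(r)$. This proves the first two assertions, and shows that the third matrix has nuclear norm $o(r)$. The singular values of $U$ above $2\sqrt{|\mathcal I|}$ contribute $o(nr)$ to $\|U\|^2$. Removing them changes the third matrix by $o(\sqrt r)$ in Frobenius norm and makes its spectral norm bounded. Now use $\|\cdot\|^2\le\|\cdot\|_2\|\cdot\|_*$. The last assertion follows from Cauchy–Schwarz.

(ii) By (7), $\|g\|^2/r\to1$ and $\|u\|^2/r\to q$ in $L^1$. Truncating both vectors at norm $2\sqrt r$ therefore preserves (7), and w.h.p. no $g_i$ is affected. By symmetrization and contraction, with independent signs $\epsilon_i$, the expected left side of (3) is at most

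$$o(r)+\frac4{|\mathcal I|}\mathbb E\Big\|\sum_i\epsilon_i(z_iz_i^T-\Sigma_q)\Big\|_*\le o(r)+O\big(r\sqrt{r/n}\big)=o(r).$$

Here we used $\|\cdot\|_*\le\sqrt{2r}\|\cdot\|$ and a second-moment calculation. □

The next lemma describes one regression step.

**Lemma 4.** *Let $z_j=(h_j,v_j)$, $j\in\mathcal J$, be deterministic vectors that satisfy (3), with $\|h_j\|,\|v_j\|\le2\sqrt r$ and with (F4) valid for the $h_j$. Let $\delta_j$ be independent Bernoulli$(p_0)$ variables, where $p_0|\mathcal J|/r\to\alpha\in(0,\infty)$. Put $\lambda=1-q$ and*

$$T=\Big(\lambda I+\frac1r\sum\delta_jv_jv_j^T\Big)^{-1},\qquad M=\frac1r\,T\sum\delta_jv_jh_j^T.$$

*If $g$ is an independent standard Gaussian vector, then $(g,Mg)$ satisfies (7) with the parameter $q'\in(0,1)$ given by $q'/(1-q')=\alpha q/(1-qq')$.*

*Proof.* With $S=\{j:\delta_j=1\}$, we have $\|M\|_2\le\|H_S\|_2/(2\sqrt{\lambda r})$, which has bounded moments. Let $B$ be a deterministic $r\times r$ matrix with $\|B\|_2\le1$. All estimates below are uniform in $B$. Changing one $\delta_j$ changes $T$ and $M$ by matrices of rank at most one. By Efron–Stein, the traces of $BT$, $BM$ and $M^TBM$ have variance $O(r)$. It remains to find their means.

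Let $T_j,M_j$ be the matrices with $\delta_j$ set to zero. Put $b_j=1+v_j^TT_jv_j/r$ and $e_j=h_j-M_j^Tv_j$. The Sherman–Morrison formula and the normal equations give

$$I-\lambda T=\sum_j\frac{\delta_jT_jv_jv_j^T}{rb_j},\qquad\lambda M=\sum_j\frac{\delta_jv_je_j^T}{rb_j},\qquad M=M_j+\frac{\delta_jT_jv_je_j^T}{rb_j}. \tag{8}$$

For any function $F$,

$$\mathbb E\sum_j\delta_jF(z_j,T_j,M_j)=\frac{p_0}{1-p_0}\,\mathbb E\sum_j(1-\delta_j)F(z_j,T,M).$$

In our applications, $F$ is a function of a few quadratic forms in $z_j/\sqrt r$. Its size, its Lipschitz constant and the norms of these forms are bounded by polynomials in $\|M\|_2$. Since $p_0\to0$, dropping the factor $1-\delta_j$ costs $o(r)$. The matrices of the forms on the right do not depend on $j$. By (3), each form can therefore be replaced by its mean under covariance $\Sigma_q$, again at cost $o(r)$.

Write $[Y]=\mathbb E\operatorname{tr}(Y)/r$, and let $\approx$ mean equality up to $o(1)$. Set $b=1+q[T]$ and $\gamma=\alpha q/(\lambda b)$. The first two identities in (8) yield

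$$[B]-\lambda[BT]\approx\gamma\lambda[BT],\qquad[BM]\approx\gamma([B]-[BM]).$$

With $B=I$, the first relation is the equation for $q'$, with $1-\lambda[T]$ as the unknown. Hence

$$\lambda[BT]\approx(1-q')[B],\qquad[BM]\approx q'[B],\qquad\frac{\gamma}{1+\gamma}\approx q',\qquad\lambda b\approx1-qq'.$$

The last two identities in (8) give

$$\lambda\operatorname{tr}(M^TBM)=\sum_j\delta_j\Big(\frac{e_j^TM_j^TBv_j}{rb_j}+\frac{\|e_j\|^2\,v_j^TT_jBv_j}{r^2b_j^2}\Big).$$

The form $\|e_j\|^2/r$ is replaced by $\rho=1-2qq'+q[M^TM]$. Thus $[M^TBM]\approx\gamma(q'[B]-[M^TBM])+\gamma\rho[BT]/b$, that is,

$$[M^TBM]\approx\Big(q'^2+\frac{q'(1-q')\rho}{1-qq'}\Big)[B].$$

For $B=I$, the right side is affine in $[M^TM]$, with slope $qq'(1-q')/(1-qq')<1$ and fixed point $q'$. Therefore $\rho\approx1-qq'$ and $[M^TBM]\approx q'[B]$.

Finally, given $M$, a quadratic form of norm at most one in $(g,Mg)$ has variance $O(r(1+\|M\|_2)^4)$. This proves (7). □

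The initialization needs a growing-rank version of the spiked covariance calculation in [Pau07].

**Lemma 5.** *At level zero there is an orthogonal $Q$, determined by $(H,V_a)$, such that $\|V_a^TH_{\mathcal J}/|\mathcal J|-\sqrt w\,Q^T\|^2=o(r)$.*

*Proof.* Let $A'$ have size $m'\times n'$. Abbreviate $H_{\mathcal J}$ to $H$ and $\alpha_0$ to $\alpha$, and let $D=Y^TY/(p_0rm')$.

Condition on $A$ and apply (2) to $Y-p_0A'$. By (F1) and (F2), $\sigma_1^2\sim p_0rn'$ and $\sigma_2^2\sim p_0rm'$. Also $v^2=O(p_0r\log n)$ and $R=O(\sqrt{r\log n})$, so the remainder is $o(\sigma)$. By Weyl's inequality, w.h.p. $D$ has at most $r$ eigenvalues above $\tau$.

Now condition on $H$ only. We have $D=m'^{-1}\sum y_iy_i^T$, where the $y_i$ are independent copies of $y=\operatorname{diag}(\delta)Hg/\sqrt{p_0r}$. Let $\bar H=H(H^TH)^{-1/2}$. The covariance of $y$ is $I+\alpha\bar H\bar H^T+o(1)$ in spectral norm.

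For $0\preceq B\preceq I$, write $y^TBy=g^TNg/(p_0r)$ with $N=H^T\operatorname{diag}(\delta)B\operatorname{diag}(\delta)H$. Then $\operatorname{tr}N=\delta^T(B\circ HH^T)\delta$, where the entrywise product is positive semidefinite with norm at most $4r$. The convex Poincaré inequality gives $\operatorname{Var}(\operatorname{tr}N)\le16r\,\mathbb E\operatorname{tr}N$. Combining this with (F4) and $\mathbb E_g(g^TNg)^2\le3(\operatorname{tr}N)^2$, we obtain

$$\operatorname{Var}(y^TBy)=O(n^2/r),\qquad\mathbb E(y^TBy)^2=O(r^2+n)\ \text{ if }\operatorname{rank}B\le r. \tag{9}$$

Moreover, $\|\bar H^Ty\|=O(\|H_S\|_2^2\|g\|/r)$, where $S$ is the support of $\delta$. Thus $\mathbb E\|\bar H^Ty\|^4=O(r^2)$.

Fix $x>0$. Let $T=(D+xI)^{-1}$, and let $T_1$ be the same matrix with $y_1$ omitted. With $\ell_1=y_1^TT_1y_1/m'$,

$$I-x\,\mathbb ET=\mathbb E\,\frac{T_1y_1y_1^T}{1+\ell_1}. \tag{10}$$

By (9) and Efron–Stein, $\ell_1-\phi s\to0$ in $L^2$, where $s=\mathbb E\operatorname{tr}T/n'$. Put $b=1/(1+\phi s)$. The trace of (10) gives $s=1/(x+b)+o(1)$. So $b$ converges to the positive root $b(x)$ of $b^2+(x+\phi-1)b=x$.

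Compress (10) to the columns of $\bar H$. By Hölder's inequality and the moment bounds above, replacing $1/(1+\ell_1)$ by $b$ costs $o(r)$ in nuclear norm. Therefore

$$\|\bar H^T(\mathbb ET)\bar H-\chi(x)I\|_*=o(r),\qquad\chi(x):=\frac1{x+(1+\alpha)b(x)}.$$

By Efron–Stein and (9),

$$\mathbb E\|\bar H^T(T-\mathbb ET)\bar H\|^2\le\frac{\mathbb E\|\bar H^TT_1y_1\|^4}{m'}=O(r^2/n+1)=o(r).$$

Hence $\|\bar H^TT\bar H-\chi(x)I\|^2=o(r)$.

As a limit of Stieltjes transforms with $x\chi(x)\to1$ at infinity, $\chi(x)=\int(\zeta+x)^{-1}d\nu(\zeta)$ for a probability measure $\nu$. Continue $b$ analytically to $x=-\zeta$ with $\zeta>(1+\sqrt\phi)^2$. On this interval,

$$\zeta=b+\phi+\frac{\phi}{b-1},\qquad1<b<1+\sqrt\phi.$$

Since $\alpha>\sqrt\phi$, the function $\chi$ has exactly one pole there, at $b=1+\phi/\alpha$. So the only mass of $\nu$ above $(1+\sqrt\phi)^2$ is an atom at $(1+\alpha)(1+\phi/\alpha)$, of weight $(1-(1+\alpha)\,db/d\zeta)^{-1}=w$.

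The functions $(\zeta+x)^{-1}$ span a dense subspace of $C_0[0,\infty)$. Bounding the indicator of $[0,\tau]$ above and below by continuous functions, we find that the spectral projector $P$ of $D$ above $\tau$ satisfies $\|\bar H^TP\bar H-wI\|^2=o(r)$. Polar decomposition gives the claim before rows are set to zero. At most $n'/\log n$ rows are set to zero, and by (F3) this changes $V_a^TH/n'$ by $o(1)$ in spectral norm. □

**Proposition 6.** *Every call to Algorithm 1 at level $\ell$ returns a $q_\ell$-estimate of its left factor.*

*Proof.* We use induction on $\ell$; there are boundedly many calls.

Fix $a$. Condition on $H$, on the rows of $G$ and of all samples outside $\mathcal I_a$, and on the auxiliary randomness used for $V_a$. This determines $V_a$ and its gauge $Q_a$, given by induction or by Lemma 5. The pairs $(g_i,S_i)$ for $i\in\mathcal I_a$ remain independent, with their original law. The formulas in line 3 commute with orthogonal changes of gauge.

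*Case $\ell\ge1$.* Lemma 4 gives (7) for $(g_i,Q_au_i)$.

*Case $\ell=0$.* Here $u_i=(q_0/\sqrt w)(Mg_i+\xi_i)$ with $M=(p_0|\mathcal J|)^{-1}\sum\delta_jv_jh_j^T$. Let $N=V_a^TH_{\mathcal J}/|\mathcal J|$. By (F1), in spectral norm,

$$\mathbb EM=N,\qquad\mathbb EMM^T+\mathbb E\xi_i\xi_i^T=NN^T+I/\alpha_0+o(1).$$

By Lemma 5, the covariance of $(g_i,Q_au_i)$ is $\Sigma_{q_0}$ up to $o(r)$ in nuclear norm. Matrix Chernoff and (F4) show that $\|M\|_2/\log n$ has bounded moments. The variance estimates in the proof of Lemma 4 then give $O(r\log^4n)=o(r^2)$ for every quadratic form of norm at most one. This proves (7).

In both cases, Lemma 3(ii) shows that $U_a$ is a $q_\ell$-estimate of $G_{\mathcal I_a}$ with gauge $Q_a$.

The sample $\Lambda_\ell$ is independent of $(A,U_a,V_1)$. Divide the matrix in line 5 by $p_2|\mathcal I_a||\mathcal J|$, and call the result $F_a$. Its conditional mean is

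$$\frac{U_a^TG_{\mathcal I_a}}{|\mathcal I_a|}\cdot\frac{H_{\mathcal J}^TV_1}{|\mathcal J|}.$$

Its total conditional variance is at most

$$\frac{\sum_{i,j}A_{ij}^2\|u_i\|^2\|v_j\|^2}{p_2|\mathcal I_a|^2|\mathcal J|^2}=O(r^2/n)=o(r).$$

By Lemmas 3(i) and 5, $\|F_a-\kappa Q_a^TQ_1\|_*=o(r)$, where $\kappa=q_\ell q_{\ell-1}$, or $\kappa=q_0\sqrt w$ at level zero. The polar factor maximizes $\langle W,F_a\rangle$ over orthogonal $W$, so

$$\tfrac\kappa2\|W_a-Q_a^TQ_1\|^2\le2\|F_a-\kappa Q_a^TQ_1\|_*=o(r).$$

By Lemma 3(i), $\|U_a(W_a-Q_a^TQ_1)\|^2=o(nr)$, and $U_aW_a$ satisfies (3) with gauge $Q_1$. Averaging (3) over the groups completes the proof. No independence between different groups is needed. □

### 4.2 From average accuracy to uniform accuracy

From now on, $\eta$ is sufficiently small. The constants $c,C$ do not depend on $\eta$, $t$ or $K$.

**Lemma 7.** *W.h.p., every column of $E$ has squared norm at most $C\eta mr$. Moreover, $E_{ij}^2\le2A_{ij}^2+2L^2r$.*

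*Proof.* The second statement follows from clipping. For the first, fix $b$ and write $\hat U=\hat U_b$. Capping singular values is a projection onto a convex set that contains $GQ$, and it does not increase row norms. Absorb the gauge into $G$ and $H$. By Proposition 6 and (6), $\Delta=\hat U-G$ satisfies $\|\Delta\|^2\le\eta^2mr$ and has rows of norm at most $4\sqrt r$.

For $j\in\mathcal J_b$, let $S$ index the entries of column $j$ in $\Omega_0$. Both $S$ and $h_j$ are independent of $(G,\hat U)$. Chernoff's inequality and the Gaussian singular value bound give, w.h.p. for all such $j$,

$$\|\Delta_S\|^2\le C\eta^2r^2,\qquad c\sqrt r\le\sigma_{\min}(G_S)\le\|G_S\|_2\le C\sqrt r.$$

Put $T=(\hat U_S^T\hat U_S+\eta rI)^{-1}$. Then $v_j-h_j=Dh_j$, where

$$D=T\hat U_S^TG_S-I=-\eta rT-T\hat U_S^T\Delta_S.$$

By Mirsky's inequality, at most $C\eta^2r$ singular values of $\hat U_S$ are below $c\sqrt r/2$. Hence $\|\eta rT\|^2\le C\eta^2r$. Since $\|T\hat U_S^T\|_2^2\le1/(4\eta r)$, we get $\|D\|^2\le C\eta r$ and $\|D\|_2^2\le C/\eta$.

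Before clipping, the column error is $(\Delta+\hat UD)h_j$. This matrix has squared Frobenius norm at most $C\eta mr$ and squared spectral norm at most $Cm/\eta$. By Gaussian concentration, the squared error is at most $C\eta mr$ with probability $1-e^{-c\eta^2r}$.

Clipping adds at most $|A_{ij}|\mathbf 1\{|A_{ij}|>L\sqrt r\}$ to the error in each entry. Given $h_j$, the entries of column $j$ are independent Gaussians. Bernstein's inequality bounds the sum of squares of these additions by $\eta mr$, w.h.p. for all $j$. □

**Lemma 8.** *W.h.p., there is a factorization $A=G_*H_*^T$ with $(V^0)^T(H_*-V^0)=0$,*

$$\max_i\|(H_*-V^0)_{S_i}\|_2\le C\eta^c\sqrt r,\qquad\|H_*-V^0\|_2\le C\eta^c\sqrt n,$$

*and all singular values of $G_*/\sqrt m$ and $H_*/\sqrt n$ in $[1/2,2]$.*

*Proof.* We have $E_{ij}^2=O(r\log n)$. By Chernoff's inequality for $\Omega_1$, the rows retained in line 3 satisfy $\sum_jE_{ij}^2\le2\sqrt\eta\,nr$. The other rows satisfy $\sum_jE_{ij}^2\ge\sqrt\eta\,nr/2$, so Lemma 7 bounds their number by $C\sqrt\eta\,m$.

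Apply (2) to the randomness of $\Omega_2$ on the retained rows, and (F3) on the others. The matrix formed in line 3 is then within $C\eta^cn$ of $A$ in spectral norm. Since $\sigma_r(A)\sim\sqrt{mn}$, Wedin's theorem gives an orthogonal $Q$ with

$$\|U-GQ\|_2\le C\eta^c\sqrt m. \tag{11}$$

By (11) and (F1), at most $C\eta^cm$ rows of $U$ have norm above $2\sqrt r$. By (F3), (11) persists after they are set to zero, with a smaller $c$.

Write $V^0=HG^TU/m+N$, where $N=(p_1^{-1}P_{\Omega_3}E-E)^TU/m$. Condition on everything except $\Omega_3$. Let $S$ be a set of columns with $|S|\le Cr$ and $\|H_S\|_2\le C\sqrt r$. We apply (2) to $N_S$. By Lemma 7,

$$\sigma_1^2\le\max_j\frac{\sum_iE_{ij}^2\|u_i\|^2}{p_1m^2}\le C\eta r.$$

Also,

$$\sigma_2^2\le\frac{Cr}m\Big\|\sum_i\omega_iu_iu_i^T\Big\|_2,\qquad\omega_i:=\frac1{r^2}\sum_{j\in S}E_{ij}^2.$$

Lemma 7 gives $\omega_i\le CL^2$ and $\sum\omega_i\le C\eta m$. Thus at most $C\sqrt\eta\,m$ indices have $\omega_i>\sqrt\eta$. Using (F3) and (11) on these indices, we obtain

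$$\sigma_2^2\le C(\sqrt\eta+L^2\eta^c)r.$$

Finally, $v^2=O(\log n)$ and $R^2=O(\log n)$, so the remainder in (2) is $o(\sqrt r)$. Hence $\|N_S\|_2\le C\eta^c\sqrt r$ with probability at least $1-n^{-3}$.

W.h.p. this applies to every $S_i$, and to each block of a fixed partition of the columns into $\lceil n/r\rceil$ sets of size at most $r$. Summing squared norms over the partition gives $\|N\|_2\le C\eta^c\sqrt n$.

Set $\Gamma=((V^0)^TH)^{-1}(V^0)^TV^0$. Both $\Gamma$ and $G^TU/m$ are within $C\eta^c$ of $Q$ in spectral norm. The matrices $H_*=H\Gamma$ and $G_*=G\Gamma^{-T}$ have the required properties. □

### 4.3 Proof of Theorem 1

Suppose $(V^0)^TD_2=0$, and let $\xi=D_1H_*^T+G_*D_2^T$. Let $P_H$ be the projector onto the column space of $H$. Since $H_*^TD_2=(H_*-V^0)^TD_2$, Lemma 8 gives $\|P_HD_2\|\le\|D_2\|/2$. From $\xi(I-P_H)=G_*D_2^T(I-P_H)$, we get $\|\xi\|\ge c\sqrt n\|D_2\|$, and then also $\|\xi\|\ge c\sqrt n\|D_1\|$. Theorem 2, applied to $\Omega_0$, gives $c_1=c_1(\varepsilon,\beta)>0$ such that

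$$\|P_{\Omega_0}(D_1H_*^T+G_*D_2^T)\|\ge c_1\sqrt r\,(\|D_1\|+\|D_2\|). \tag{12}$$

Choose $\theta=c_1/10$. Then choose $\eta$ small enough that Lemma 8 gives $H_*\in\mathcal C$.

For $V,V'\in\mathcal C$ and any $D$, a row-by-row estimate shows that

$$\|P_{\Omega_0}(D(V-V')^T)\|\le2\theta\sqrt r\,\|D\|. \tag{13}$$

Let $e_k=\|U^k-G_*\|+\|V^k-H_*\|$. By (12) and (13),

$$\begin{aligned}8\theta\sqrt r\,e_{k+1}&\le\|P_{\Omega_0}(U^{k+1}(V^{k+1})^T-A)\|\le\psi_k(U^{k+1},V^{k+1})\\&\le\psi_k(G_*,H_*)+2^{-k}\le4\theta\sqrt r\,e_k+2^{-k}.\end{aligned}$$

Since $e_0\le Cn$, we have $e_k\le Cn(2/3)^k$. The bound $\|U^k(V^k)^T-A\|\le C\sqrt n\,e_k+e_k^2$ proves the first statement.

For the converse, w.h.p. $|\Omega|<d_r$. Fix such an $\Omega$ and any internal randomness of the estimator. The law of $A$ has a density on $\mathcal M_r$. Outside a null set, the analytic map $P_\Omega|_{\mathcal M_r}$ has locally constant rank below $d_r$. It is therefore locally a coordinate projection with fibers of positive dimension. The estimator is correct on at most one point of each fiber, so Fubini's theorem shows that it succeeds with probability zero. □

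## 5 Conditioning on the Tangent Space

Assumption 3 is not used in this section. We first bound the smallest eigenvalue of a Wishart matrix with operator coefficients.

**Lemma 9.** *Let $0\preceq\Pi_i\preceq I$, $1\le i\le m$, be deterministic matrices of order $N\le n$. Suppose that $\sum\Pi_i\succeq aI$ for an integer $a$ with $(1+c)r\le a\le Cr$, and that $r/\log n\to\infty$. For independent standard Gaussian $g_i\in\mathbb R^r$, w.h.p.,*

$$\sum_i\Pi_i\otimes g_ig_i^T\succeq\big((\sqrt a-\sqrt r)^2-o(r)\big)I.$$

*Proof.* Let $\Sigma=\sum\Pi_i$. Replacing $\Pi_i$ by $a\Sigma^{-1/2}\Pi_i\Sigma^{-1/2}$ reduces the claim to the case $\Sigma=aI$. With $e_i$ the coordinate vectors of $\mathbb R^m$, define

$$X=\sum_ie_i\otimes\Pi_i^{1/2}\otimes g_i^T,\qquad Y=\begin{bmatrix}0&X^T\\X&0\end{bmatrix},\qquad D=\mathbb EY^2=\begin{bmatrix}aI&0\\0&D_2\end{bmatrix}.$$

The matrix of interest is $X^TX$, and $0\preceq D_2\preceq rI$. Set

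$$F_0=I,\qquad F_1=Y,\qquad F_{k+1}=YF_k-DF_{k-1}.$$

A superscript $\circ$ will denote the scalar model $N=1$, $m=a$, $\Pi_i=1$. Thus $X^\circ$ is an $a\times r$ standard Gaussian matrix.

*Step 1: comparison with the scalar model.* The matrix $F_k$ is a sum over tilings of $k$ positions by single positions, each contributing $Y$, and adjacent pairs, each contributing $-D$. In particular, it is symmetric.

For a pairing $\pi$ of $2k$ positions, let $Y_\pi$ be its term in Wick's formula for $\mathbb EY^{2k}$. An adjacent pair contributes $D$. Inclusion–exclusion therefore gives $\mathbb EF_k^2=\sum_\pi Y_\pi$, summed over the pairings with no adjacent pair inside either half.

The upper diagonal block of $Y_\pi$ has the form

$$r^\nu\sum\Pi_{i_1}\cdots\Pi_{i_k}\otimes I.$$

Here the indices are constant on the blocks of a partition $\mathcal P$, and both $\nu$ and $\mathcal P$ depend only on $\pi$.

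The sum has spectral norm at most $a^{|\mathcal P|}$. To see this, attach a tensor factor $\mathbb R^m$ to each nonsingleton block. Represent its first occurrence by $\sum e_i^T\otimes\Pi_i$, its last by $\sum e_i\otimes\Pi_i$, and the others by $\sum e_ie_i^T\otimes\Pi_i$. These operators have norms at most $\sqrt a$, $\sqrt a$ and $1$. A singleton block contributes $aI$. The sum is the product of all these operators, each extended by the identity on the other tensor factors.

In the lower diagonal block of $Y_\pi$, the two outer indices carry one Gaussian vector each, and every inner index carries two. The pairing therefore forces the outer indices to agree. Their block of the partition is not summed, and the same argument bounds the spectral norm by $r^\nu a^{|\mathcal P|-1}$, for the corresponding $\nu$ and $\mathcal P$.

In the scalar model, each diagonal block equals its bound times the identity. Taking traces gives

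$$\mathbb E\|F_k\|^2\le Nm\,\mathbb E\|F_k^\circ\|^2. \tag{14}$$

*Step 2: the scalar model.* We have $\sum_kF_kz^k=(I-zY+z^2D)^{-1}$. The singular value decomposition of $X^\circ$ splits $I-zY^\circ+z^2D^\circ$ into scalar blocks $1+rz^2$ and one $2\times2$ block for each singular value $s$. The latter has determinant

$$1+(a+r-s^2)z^2+arz^4=(1-\omega_1z^2)(1-\omega_2z^2).$$

If $s\in[\sqrt a-\sqrt r,\sqrt a+\sqrt r]$, then $|\omega_1|=|\omega_2|=\sqrt{ar}$. Let $x\sqrt r$ be the largest distance of a singular value from this interval. The quadratic formula gives $|\omega_j|\le\sqrt{ar}\,e^{C\sqrt x}$. Expanding the inverse, we obtain

$$\|F_k^\circ\|_2\le C(k+1)(ar)^{k/4}e^{Ck\sqrt x}.$$

Choose $k$ with $\log n\ll k\ll r$. Since $\mathbb P(x>y)\le2e^{-ry^2/2}$, we have $\mathbb Ee^{Ck\sqrt x}=e^{o(k)}$. By (14) and Markov's inequality, w.h.p. the matrices $F_k,F_{k-1},F_{k-2}$ have norms at most $(ar)^{k/4}e^{o(k)}$.

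*Step 3: the lower edge.* The companion matrix $T=\begin{bmatrix}Y&-D\\I&0\end{bmatrix}$ satisfies

$$T^k=\begin{bmatrix}F_k&-F_{k-1}D\\F_{k-1}&-F_{k-2}D\end{bmatrix},\qquad\det(I-zT)=\det(I-zY+z^2D).$$

Its spectral radius is thus at most $(1+o(1))(ar)^{1/4}$. Take $z=\mathrm i\sqrt u$ with $0\le u\le u_*$, for a suitable $u_*=(1-o(1))/\sqrt{ar}<1/r$. The Schur complement

$$(1-ua)I+uX^T(I-uD_2)^{-1}X$$

is then nonsingular throughout this interval. It is symmetric and equals $I$ at $u=0$, so it remains positive definite. Therefore

$$X^TX\succeq(a-1/u_*)(1-u_*r)I=\big((\sqrt a-\sqrt r)^2-o(r)\big)I.\qquad\square$$

*Proof of Theorem 2.* Removing observations only decreases the left side, so assume $p=(1+\varepsilon/2)d_r/(mn)$. Then $p\le1-c$, and both $pm$ and $pn$ lie between $(1+\varepsilon/2)r$ and $Cr$. Put $\rho=r/n$.

In this proof, $S_i$ denotes the observed positions of row $i$. Let $\Pi_i$ be the orthogonal projector onto the vectors in $\ker H^T$ that are supported on $S_i$. Given $H$, these projectors are independent and identically distributed, and they are independent of $G$. We compute their mean, dropping the index $i$.

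Call $S$ *good* if $\sigma_{\min}(H_S)\ge c\sqrt r$ and, uniformly for $j\notin S$,

$$\ell_j:=h_j^T(H_S^TH_S)^{-1}h_j=\frac{\rho}{p-\rho}+o(1).$$

Given $S$, each $\ell_j$ is a ratio of independent chi-square variables with $r$ and $|S|-r+1$ degrees of freedom. Since $r\gg\log n$, the tolerance can be chosen so that, w.h.p. over $H$, the set $S$ is good with conditional probability at least $1-n^{-10}$. Fix such an $H$ with $\|H\|_2\le C\sqrt n$.

Let $x\in\ker H^T$ be a unit vector. For good $S$, let $b$ be the least-squares coefficient vector of $x_S$ on $H_S$. If $j\notin S$ is added to $S$, its residual becomes $(x_j-h_j^Tb)/(1+\ell_j)$. For any $S$, all residuals have magnitude at most one. Consequently,

$$\mathbb E\,x^T\Pi x=\frac p{1-p}\,\mathbb E\Big[\mathbf 1_{\rm good}\sum_{j\notin S}\frac{x_j(x_j-h_j^Tb)}{1+\ell_j}\Big]+O(n^{-9}).$$

For good $S$, we have $\|Hb\|^2\le C(n/r)\|x_S\|^2$, and the right side has bounded mean. Replacing $1/(1+\ell_j)$ by $(p-\rho)/p$ therefore costs $o(p)$. Since $H^Tx=0$,

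$$\sum_{j\notin S}x_j(x_j-h_j^Tb)=\|x_{S^c}\|^2+x_S^TH_Sb=1-x^T\Pi x.$$

Solving for the mean gives $\mathbb E\,x^T\Pi x=(p-\rho)/(1-\rho)+o(p)$, uniformly in $x$. The dimension count now enters exactly:

$$m\,\frac{p-\rho}{1-\rho}=r+\frac{pmn-d_r}{n-r}\ge(1+\varepsilon/2)r.$$

By matrix Chernoff, w.h.p. $\sum\Pi_i\succeq(1+\varepsilon/3)rI$ on $\ker H^T$. Lemma 9, applied on this space, yields

$$\sum_i\|\Pi_iBg_i\|^2\ge cr\|B\|^2\qquad\text{whenever }H^TB=0.$$

Every $\xi\in\mathrm T_A\mathcal M_r$ can be written as $DH^T+GB^T$ with $H^TB=0$. Applying $\Pi_i$ to row $i$ of $P_\Omega\xi$ gives $\|P_\Omega\xi\|^2\ge cr\|B\|^2$. The Gaussian singular value bound, applied to the observations in each row and each column, also gives w.h.p.

$$\|P_\Omega(DH^T)\|\ge c\sqrt r\,\|D\|,\qquad\|P_\Omega(GB^T)\|\le C\sqrt r\,\|B\|.$$

Hence $\|D\|+\|B\|\le C\|P_\Omega\xi\|/\sqrt r$. Since $\|\xi\|\le C\sqrt n(\|D\|+\|B\|)$, the theorem follows. □

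## 6 Conclusions and perspectives

For products of Gaussian factors with comparable dimensions and known rank $\log^6n\le r=o(n)$, the computational and information-theoretic thresholds for completion coincide at oversampling factor one. Above that threshold, $A$ is a nondegenerate minimizer of (1) on $\mathcal M_r$ for all $r\gg\log n$.

Three questions are not settled here. Global recovery at ranks proportional to $n$ would require a replacement for Lemma 3(ii) and for the alignment step. For matrices with widely spread singular values, weak directions would have to be introduced during the recursion, which suggests a rank-adaptive version in the spirit of [ZHG+16]. Finally, our proof does not show that a standard Riemannian method attains the threshold without leaving out groups.
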